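\documentclass[twocolumn,amsthm]{autart}
\usepackage{amssymb,amsmath,mathptmx}

\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\supE}{\mbox{$\sup {\rm E}$}}
\newcommand{\supcE}{\mbox{$\sup {\rm cE}$}}
\newcommand{\supcCSRO}{\mbox{$\sup {\rm cCSRO}$}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bR}{\mathbf{R}}

\begin{document}

\begin{frontmatter}
\title{How Far Can Relative Observability Be Weakened in Coordination Control?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Conditional normality is closed under unions, conditional relative observability is not, and conditional strong relative observability was introduced to repair this defect. We ask whether the defect was avoidable and whether the repair is the best possible. We consider conditions on prefix closures that imply controllability and observability, and we call a condition hereditary if it survives the deletion of plant behavior. First, a condition that is implied by normality, does not refer to an ambient language, and has a union-closed conditional version must be normality itself. Second, conditional strong relative observability is the weakest hereditary union-closed condition on the three closed-loop languages that is implied by conditional normality and survives the addition of a controllable and observable copy of an event. Third, the hereditary union-closed conditions that are at least as permissive as conditional strong relative observability have a weakest member, and it is strictly weaker. Its monolithic counterpart has supremal sublanguages computable in exponential time and can replace relative observability in the distributed procedure.
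\end{abstract}

\end{frontmatter}

\section{Introduction}
A supervisor with partial observations can achieve only languages that are controllable and observable~\cite{LW88}. Observability is not preserved by unions, so synthesis is often based on a stronger condition that is. The classical choice is normality. Takai, Kumar, and Ushio~\cite{TKU05} considered a weaker condition in which all words of the plant are tested. Cai, Zhang, and Wonham~\cite{CZW15} test only the words of a fixed ambient language, which gives relative observability. They also suggest testing only controllable events, and do so in~\cite{CZW16}. This last variant is the weakest union-closed strengthening of observability that we know of.

In coordination control, a condition is turned into a conditional one by imposing it on the coordinator, and on each subsystem composed with the supervised coordinator. Komenda, Masopust, and van Schuppen showed that normality remains closed under unions after this step~\cite{KMS14a}, whereas relative observability does not~\cite{KMS14}. They recovered the closure by composing the subsystems with the unsupervised coordinator, and described the result, conditional strong relative observability, as the weakest condition known to admit a supremal sublanguage. Two questions arise. Would another condition between normality and observability have survived the first construction? And how much room is left above the second?

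In this paper, we answer both questions for conditions that depend only on prefix closures. Our main assumption is {\em heredity}: the condition continues to hold when words are deleted from the plant. All conditions mentioned so far are hereditary. We prove the following.
\begin{enumerate}
\item Let a condition be implied by normality and have a union-closed conditional version. If it does not depend on the ambient language, it is normality. If it is hereditary, it implies a slight relaxation of normality, and this bound is attained (Theorem~\ref{thmA}).
\item Consider hereditary union-closed conditions of any form on the closed-loop languages of the three supervisors. Among those that are implied by conditional normality and are preserved when an event gets a controllable and observable copy, conditional strong relative observability is the weakest (Theorem~\ref{thmB}).
\item Among the hereditary union-closed conditions that are at least as permissive as conditional strong relative observability, there is a weakest one (Theorem~\ref{thmC}). It is built from a new monolithic condition, {\em essential relative observability}, which is strictly weaker than relative observability, even with the latter restricted to controllable events.
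\item Supremal sublanguages for the new monolithic condition are computable in exponential time and can be used in the distributed procedure of~\cite{KMS14} (Theorems~\ref{thmD} and~\ref{thmE}).
\end{enumerate}
The second and third results have monolithic versions (Corollary~\ref{corMono}). To our knowledge, these are the first optimality results for union-closed observability conditions.

Our bounds rest on the conflict between two look-alike words that drives the counterexample of~\cite{KMS14}; a related example is given in~\cite{KM19}. Restricting a relatively observable language to a subplant is an argument used in~\cite{KMS14,KLS19}. Our algorithm follows the information-state approach of Yin and Lafortune~\cite{YL16}; for algorithms for relative observability, see~\cite{ACB17,CZW15}. Methods that select a single solution without a union-closed class, such as those of~\cite{TU03,YL16}, are not subject to our bounds.

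\section{Preliminaries}
We use the standard notation of~\cite{CL08}. Every event is controllable or uncontrollable, and observable or unobservable, and new events of all four kinds are always available. The uncontrollable and the observable events of a finite event set $\Sigma$ form the sets $\Sigma_u$ and $\Sigma_o$. The projection $Q$ erases the unobservable events, whatever the event set, and commutes with all other projections. Languages need not be regular and generators need not be finite, except in Section~\ref{sec:comp}. The counterexamples that our proofs build from regular languages are regular.

A {\em triple\/} $(X,D,L)$ consists of possibly empty prefix-closed languages $X\subseteq D\subseteq L$. They represent the closed-loop behavior, the ambient language, and the plant. Consider the implication
\begin{equation}\label{imp}
\begin{gathered}
s\sigma\in X,\quad s'\in D,\quad s'\sigma\in L,\quad Q(s)=Q(s')\\
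\Longrightarrow\quad s'\sigma\in X .
\end{gathered}
\end{equation}
The triple is {\em relatively observable\/} if (\ref{imp}) holds for all words $s,s'$ and all events $\sigma$. As in~\cite{KMS14}, we omit the clause of~\cite{CZW15} on marked words. The triple is {\em observable\/} if (\ref{imp}) holds whenever $s'\in X$, {\em controllable\/} if $X\Sigma_u\cap L\subseteq X$, and {\em feasible\/} if it is controllable and observable. A language $X$ is {\em normal with respect to\/} $Y$ if $Q^{-1}Q(X)\cap Y\subseteq X$, and the triple is {\em normal\/} if $X$ is normal with respect to $L$. Normal triples are relatively observable, and relatively observable triples are observable.

A {\em condition\/} is any class $\N$ of feasible triples. Thus controllability is part of every condition: by {\em normality\/} and {\em relative observability\/} we mean the classes of controllable triples with the respective property. A larger class is a {\em weaker\/} condition. Throughout, membership in a class is assumed not to depend on events that occur in no word of the plant.

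\begin{defn}\label{defAx}
A condition $\N$ is
\begin{enumerate}
\item {\em union-closed\/} if $(X,D,L),(Y,D,L)\in\N$ implies that $(X\cup Y,D,L)\in\N$;
\item {\em hereditary\/} if, for every $(X,D,L)\in\N$ and every prefix-closed $F\subseteq L$, the {\em restriction\/} $(X\cap F,D\cap F,F)$ is in $\N$;
\item {\em ambient-free\/} if membership of a triple $(X,D,L)$ does not depend on $D$;
\item {\em twin-stable\/} if $(X,D,L)\in\N$ implies that $(h^{-1}(X),h^{-1}(D),h^{-1}(L))\in\N$ whenever the homomorphism $h$ maps one new controllable and observable event $a$ to an old event $\sigma$ and fixes all old events.
\end{enumerate}
\end{defn}

In the last item, we call $a$ the {\em twin\/} of $\sigma$. It is a copy of $\sigma$ that has a sensor and an actuator and is otherwise treated exactly as $\sigma$. Normality, relative observability, and feasibility are hereditary and twin-stable (Lemma~\ref{lemStd}). The first two are closed under arbitrary unions.

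\section{Coordination Control Framework}
A {\em system\/} consists of generators $G_1$, $G_2$ and a coordinator $G_k$ over event sets with $\Sigma_1\cap\Sigma_2\subseteq\Sigma_k\subseteq\Sigma_1\cup\Sigma_2$. The index $i$ always ranges over $\{1,2\}$. Let $\Sigma_{i+k}=\Sigma_i\cup\Sigma_k$ and $J=\{k,1+k,2+k\}$, and let $P_j$ be the projection to $\Sigma_j^*$, for $j\in J$. A language $K$ is {\em conditionally decomposable\/} if $K=P_{1+k}(K)\parallel P_{2+k}(K)$.

A {\em profile\/} $\bX=(X_j)_{j\in J}$ consists of prefix-closed languages $X_j\subseteq\Sigma_j^*$ with $P_k(X_{i+k})\subseteq X_k$. The closed-loop languages of the coordinator and of the two coordinated subsystems always form a profile. Inclusions, unions, and intersections of profiles are taken componentwise. A {\em configuration\/} $(\bX,\bD,\bL)$ consists of profiles $\bX\subseteq\bD\subseteq\bL$, and we denote its triples by $T_j=(X_j,D_j,L_j)$. For a prefix-closed $Y\subseteq\Sigma_k^*$, we write $T_{i+k}|Y$ for the restriction of $T_{i+k}$ to $L_{i+k}\parallel Y$.

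Let $K\subseteq C\subseteq L_m(G_1\parallel G_2\parallel G_k)$. The configuration of $K$ with the ambient language $C$ is given by
\begin{gather*}
X_j=P_j(\overline K),\qquad D_j=P_j(\overline C),\\
L_k=L(G_k),\qquad L_{i+k}=L(G_i)\parallel L(G_k).
\end{gather*}
We attribute the properties of this configuration to $K$. Unions of languages correspond to unions of profiles.

\begin{defn}
Let $\N$ be a condition. A configuration belongs to
\begin{enumerate}
\item the {\em conditional version\/} of $\N$ if $T_k\in\N$ and $T_{i+k}|X_k\in\N$, for $i=1,2$;
\item the {\em strong version\/} of $\N$ if $T_j\in\N$, for all $j\in J$.
\end{enumerate}
\end{defn}

Conditional normality, conditional relative observability, and conditional observability of~\cite{KMS14a,KMS14}, each taken with conditional controllability, are the conditional versions of normality, relative observability, and feasibility. Conditional strong relative observability is the strong version of relative observability. Here we use that the two versions of feasibility coincide (Lemma~\ref{lemLift}). As in~\cite{KMS14}, $\supcCSRO$ denotes the supremal sublanguage of a specification $K$ in the strong version of relative observability, with the ambient language $K$.

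More generally, a {\em coordination condition\/} is any class of configurations whose three triples are feasible. It may relate the three triples in an arbitrary way. Union closure, heredity, and twin-stability are defined as in Definition~\ref{defAx}, with profiles in place of languages. The twin of $\sigma$ is added to those sets $\Sigma_j$ that contain $\sigma$.

\section{Union-Closed Conditional Versions}
We first show that the counterexample of~\cite{KMS14} can be rebuilt as soon as a condition accepts two languages that disagree on a word whose observation occurs in both.

\begin{lem}\label{lemRigid}
Let $\N$ be a condition that contains normality. Assume that $(X,D,L),(Y,D,L)\in\N$ and that $X$ is not normal with respect to $Y$. Then there are a system, a prefix-closed conditionally decomposable ambient language $C$, and languages $K',K''\subseteq C$ in the conditional version of $\N$ such that no conditionally observable sublanguage of $C$ contains $K'\cup K''$.
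\end{lem}
\begin{proof}
Choose $v\in X$ and $v'\in Y\setminus X$ with $Q(v)=Q(v')$. Let $\Sigma_2=\Sigma_k$ be the event set of $L$, and let $\Sigma_1=\Sigma_k\cup\{a\}$, where $a$ is new, controllable, and observable. Take generators with all states marked such that
\[
L(G_1)=L\cup\{va,v'a\},\qquad L(G_2)=L(G_k)=L.
\]
Put $C=D\cup\{va\}$, $K'=X\cup\{va\}$, and $K''=Y$. The language $C$ is conditionally decomposable because $P_{1+k}$ is the identity.

For $K'$, the three triples to be tested are $(X,D,L)$, $(K',K',K')$, and $(X,X,X)$, since $v'\notin X$. The first is in $\N$ by assumption, and the other two are controllable and normal. For $K''$, they are $(Y,D,L)$, $(Y,C\parallel Y,L(G_1)\parallel Y)$, and $(Y,Y,Y)$. The middle one is controllable and normal, because every word of its plant outside $Y$ ends with $a$, and $a$ does not occur in $Y$. Hence $K'$ and $K''$ are in the conditional version of $\N$.

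Let $K'\cup K''\subseteq K\subseteq C$. Then $va,v'\in\overline K$ and $v'a\in L(G_1)\parallel P_k(\overline K)$, but $v'a\notin C$. So $K$ is not conditionally observable.
\end{proof}

The lemma leaves room for one relaxation of normality. A supervisor may disable an unobservable event where that event would leave the ambient language.

\begin{defn}
{\em Relative normality\/} is the class of feasible triples $(X,D,L)$ such that $X$ is normal with respect to $D$.
\end{defn}

In such a triple, the premises of (\ref{imp}) force $s'\in X$. Hence relative normality lies between normality and relative observability. Both inclusions are strict: for a controllable unobservable event $\tau$, take $X=\{\varepsilon\}$ and $L=\{\varepsilon,\tau\}$, with $D=X$ and $D=L$, respectively.

\begin{thm}\label{thmA}
Let $\N$ be a condition that contains normality. Assume that, for every system and every ambient language, the union of two languages in the conditional version of $\N$ is again in it.
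\begin{enumerate}
\item If $\N$ is ambient-free, then $\N$ is normality.
\item If $\N$ is hereditary, then $\N$ is contained in relative normality.
\end{enumerate}
Conversely, relative normality is hereditary, and its conditional version is closed under arbitrary unions.
\end{thm}
\begin{proof}
Let $(X,D,L)\in\N$. In case (1), $\N$ contains $(X,L,L)$ and $(L,L,L)$, so $X$ is normal with respect to $L$ by Lemma~\ref{lemRigid}. In case (2), it contains $(X,D,D)$ and $(D,D,D)$, so $X$ is normal with respect to $D$.

Relative normality is hereditary by Lemma~\ref{lemStd}. It is the conjunction of controllability, relative observability, and normality with respect to $D$, each of which is preserved by arbitrary unions. Its strong version is therefore closed under arbitrary unions, and by Lemma~\ref{lemLift} this is also its conditional version.
\end{proof}

The same limit appears if we ask for a condition that, like normality, is preserved by the synchronous product.

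\begin{prop}
Relative normality is the weakest union-closed condition that contains normality and is preserved by componentwise synchronous products of triples.
\end{prop}
\begin{proof}
Let $\N$ be such a condition and $(X,D,L)\in\N$. Assume that $v\in X$ and $v'\in D\setminus X$ satisfy $Q(v)=Q(v')$. Add a new controllable and observable event $a$ to the event set of $L$, and consider $F=\overline{\{va,v'a\}}$ over the enlarged set. The product of $(X,D,L)$ and $(F,F,F)$ is $(X\parallel F,F,F)\in\N$. The triple $(\overline{\{v,v'\}},F,F)$ is controllable and normal. The union of these two triples contains $va$ and $v'$, but not $v'a$, which contradicts observability.

Conversely, look-alike words of a product have look-alike projections in both factors. Hence observability and normality with respect to $D$ pass from prefix-closed factors to their product, and so does controllability.
\end{proof}

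\section{The Weakest Coordination Conditions}
We now turn to coordination conditions of arbitrary form. For $j\in J$ and $v,v'\in\Sigma_j^*$, let $\langle v,v'\rangle_j$ denote the least profile whose $j$-th component contains $v$ and $v'$. Its $j$-th component is $\overline{\{v,v'\}}$, its $k$-th component is $P_k(\overline{\{v,v'\}})$, and any other component is empty.

\begin{thm}\label{thmB}
Conditional strong relative observability is the weakest hereditary, twin-stable, and union-closed coordination condition that contains conditional normality.
\end{thm}
\begin{proof}
It is union-closed because relative observability is, and it is hereditary and twin-stable by Lemma~\ref{lemStd}. It contains the strong version of relative normality, and hence, by Lemma~\ref{lemLift}, conditional normality.

Let $\N$ be a coordination condition with these properties. Assume that $s$, $s'$, and $\sigma$ violate (\ref{imp}) in the $j$-th triple of a member of $\N$. Adding a twin $a$ of $\sigma$, we obtain $(\bX,\bD,\bL)\in\N$ with $sa\in X_j$, $s'\in D_j$, and $s'a\in L_j\setminus X_j$. Put $\bF=\langle sa,s'a\rangle_j\subseteq\bL$ and $\bR=\langle s,s'\rangle_j\subseteq\bD\cap\bF$.

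In each component, every word of $\bF$ outside $\bR$ ends with $a$, and $a$ does not occur in $\bR$. Thus the three triples of $(\bR,\bD\cap\bF,\bF)$ are controllable and normal, and so are their restrictions. This configuration is therefore conditionally normal and belongs to $\N$. By heredity, so does $(\bX\cap\bF,\bD\cap\bF,\bF)$. The language $(X_j\cap F_j)\cup R_j$ contains $sa$ and $s'$, but not $s'a\in F_j$. The union of the two configurations is thus not in $\N$, a contradiction.
\end{proof}

Without twin-stability, some instances of (\ref{imp}) can be dropped. A supervisor cannot change its decision between two observations. So if $\sigma$ has occurred in $s'$ since the last observation, then every supervisor that allows $s'$ also enables $\sigma$ after it. Such a word $s'$ never causes a conflict over $\sigma$ in a union.

\begin{defn}
An event $\sigma$ is {\em fresh after\/} a word $s$ if $s$ has no prefix $v\sigma$ with $Q(v)=Q(s)$. {\em Essential relative observability\/} is the class $\E$ of feasible triples that satisfy (\ref{imp}) whenever $\sigma$ is controllable and fresh after $s'$. {\em Conditional essential relative observability\/} is the class $\E_c$ of configurations such that
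\[
T_k\in\E\quad\text{and}\quad T_{i+k}|D_k\in\E,\quad\text{for } i=1,2.
\]
\end{defn}

For a language $K\subseteq C$, the local plant in this definition is $L(G_i)\parallel\overline{P_k(C)}$. It lies between the two plants $L(G_i)\parallel\overline{P_k(K)}$ and $L(G_i)\parallel L(G_k)$ considered in~\cite{KMS14}.

\begin{lem}\label{lemE}
The class $\E$ is a condition that contains relative observability, and $\E_c$ is a coordination condition that contains conditional strong relative observability. Both are hereditary and closed under arbitrary unions.
\end{lem}
\begin{proof}
The first inclusion is immediate. Both classes are hereditary by Lemma~\ref{lemStd}, and heredity of $\E$ gives the second inclusion. In a member of $\E_c$, the triple $T_{i+k}|X_k$ is a restriction of $T_{i+k}|D_k$ and is therefore feasible. Hence $T_{i+k}$ is feasible by Lemma~\ref{lemLift}.

Let $(X^\alpha,D,L)\in\E$ for all $\alpha$ in an index set, and let $X=\bigcup_\alpha X^\alpha$. Controllability and the required instances of (\ref{imp}) have only one premise that involves $X$, so they hold for $X$. To show observability, let $s\sigma\in X^\alpha$, $s'\in X^\beta$, $s'\sigma\in L$, and $Q(s)=Q(s')$. We have three cases.
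(i)~If $\sigma$ is uncontrollable, then $s'\sigma\in X^\beta$.
(ii)~If $\sigma$ is not fresh after $s'$, then $X^\beta$ contains a word $v\sigma$ with $Q(v)=Q(s')$, and observability of $X^\beta$ gives $s'\sigma\in X^\beta$.
(iii)~Otherwise, (\ref{imp}) applies to $X^\alpha$ and gives $s'\sigma\in X^\alpha$.

The claim for $\E_c$ follows, because the plants and the ambient languages in its definition do not depend on $\bX$.
\end{proof}

Consequently, every specification $K$ has a supremal sublanguage in $\E_c$ with the ambient language $K$. We denote it by $\supcE$. It contains $\supcCSRO$, and the inclusion can be strict.

\begin{exmp}\label{exStrict}
Let $\sigma$, $\tau$, $u$ be unobservable, with only $u$ uncontrollable. Let $K=\{\sigma,\sigma\tau\sigma,u\sigma\}$, $L_m(G)=K\cup\{u\sigma\tau\}$, and $L(G)=\overline{L_m(G)}$. The specification $K$ is controllable.

Let $K'\subseteq K$ be nonempty, controllable, and observable. Then $u\in\overline{K'}$, hence $u\sigma\in K'$ and $\sigma\in\overline{K'}$. The event $\tau$ must be disabled because $u\sigma\tau\notin\overline K$. So $K'=\{\sigma,u\sigma\}$, and this language is indeed controllable and observable.

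The triple $(\overline{K'},\overline K,L(G))$ is in $\E$, because $\sigma$ is fresh only after $\varepsilon$ and $u$. It violates (\ref{imp}) for $s=\varepsilon$, $s'=\sigma\tau$, and the controllable event $\sigma$. Thus relative observability yields the empty language, even if only controllable events are tested. For $G_1=G_2=G_k=G$, we get $\supcCSRO=\emptyset$ and $\supcE=K'$.
\end{exmp}

A coordination condition $\N$ is {\em at least as permissive as\/} $\N'$ if, for every $(\bX,\bD,\bL)\in\N'$, there is $(\bY,\bD,\bL)\in\N$ with $\bX\subseteq\bY$. This holds, in particular, if $\N$ contains $\N'$. The same definition applies to conditions on triples. We now state the main result.

\begin{thm}\label{thmC}
Conditional essential relative observability is the weakest hereditary and union-closed coordination condition that is at least as permissive as conditional strong relative observability.
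\end{thm}
\begin{proof}
By Lemma~\ref{lemE}, $\E_c$ has these properties. Let $\N$ have them too, and let $(\bX,\bD,\bL)\in\N$. Its triples and their restrictions are feasible, so only (\ref{imp}) needs to be checked. Let $j\in J$, $s\sigma\in X_j$, $s'\in D_j$, $s'\sigma\in L_j$, and $Q(s)=Q(s')$, where $\sigma$ is controllable and fresh after $s'$. If $j\ne k$, assume in addition that $P_k(s'\sigma)\in D_k$. We have to show that $s'\sigma\in X_j$.

Replace $s$ by the shortest word $v$ such that $v\sigma$ is a prefix of $s\sigma$ and $Q(v)=Q(s)$. Then $\sigma$ is also fresh after $s$. Put $\bF=\langle s\sigma,s'\sigma\rangle_j\subseteq\bL$ and $\bD'=\bD\cap\bF$. If $j\neq k$, then $D'_k=F_k$, because both $P_k(s\sigma)$ and $P_k(s'\sigma)$ are in $D_k$.

We add to $\bF$ a branch that forces $\sigma$ to be disabled. Let $e$ be a new uncontrollable and unobservable event, placed in $\Sigma_k$ if $j=k$, and in $\Sigma_j\setminus\Sigma_k$ otherwise. Define
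\begin{gather*}
F^+_j=F_j\cup\overline{\{es\sigma\}},\qquad D^+_j=D'_j\cup\overline{\{es\}},\\
R_j=\overline{\{s,s',es\}},
\end{gather*}
and $F^+_l=D^+_l=R_l=F_l$ for $l\ne j$. These are profiles: if $j=k$, the other components are empty, and if $j\neq k$, then $P_k(e)=\varepsilon$. Moreover, $\bR\subseteq\bD^+\subseteq\bF^+$ and $\bD^+\cap\bF=\bD'$.

Every word of $F^+_j\setminus R_j$ is one of $s\sigma$, $s'\sigma$, and $es\sigma$, so it has the form $v\sigma$ with $Q(v)=Q(s)$. Since $\sigma$ is fresh after $s$ and $s'$, no word of $R_j$ has this form. Hence $(R_j,D^+_j,F^+_j)$ is relatively observable. It is controllable because $\sigma$ is. The other two triples have the form $(F_l,F_l,F_l)$. Thus $(\bR,\bD^+,\bF^+)$ satisfies conditional strong relative observability, and there is $(\bY,\bD^+,\bF^+)\in\N$ with $\bR\subseteq\bY$.

We have $es\in Y_j$ and $es\sigma\in F^+_j\setminus D^+_j$. Since $Q(es)=Q(s')$, observability of $Y_j$ implies that $s'\sigma\notin Y_j$.

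By heredity, $\N$ contains $(\bY\cap\bF,\bD',\bF)$ and $(\bX\cap\bF,\bD',\bF)$, and therefore their union. The language $(X_j\cup Y_j)\cap F_j$ is thus observable with respect to $F_j$. It contains $s\sigma$ and $s'$, hence also $s'\sigma$. As $s'\sigma\notin Y_j$, we conclude that $s'\sigma\in X_j$.
\end{proof}

\begin{cor}\label{corMono}
Among the hereditary and union-closed conditions on triples,
\begin{enumerate}
\item relative observability is the weakest one that is twin-stable and contains normality;
\item essential relative observability is the weakest one that is at least as permissive as relative observability.
\end{enumerate}
\end{cor}
\begin{proof}
Both conditions have the stated properties by Lemmas~\ref{lemE} and~\ref{lemStd}. For $j=k$, the constructions in the proofs of Theorems~\ref{thmB} and~\ref{thmC} involve only the $k$-th triple. They apply unchanged to a single triple.
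\end{proof}

The next example shows that a weakest condition need not exist if the assumptions are dropped.

\begin{exmp}
Let $\sigma$ and $\tau$ be controllable and unobservable, and let $L_0=\overline{\{\sigma\tau,\tau\sigma\}}$. The triples $T^\sigma=(\{\varepsilon,\sigma\},L_0,L_0)$ and $T^\tau=(\{\varepsilon,\tau\},L_0,L_0)$ are feasible, but their union is not.

The triple $(X,L_0,L_0)$ is relatively observable only for $X\in\{\emptyset,\{\varepsilon\},L_0\}$. Adding either $T^\sigma$ or $T^\tau$ to relative observability therefore gives a union-closed condition. So, without heredity, there is no weakest union-closed condition that contains relative observability.

Next, add to normality all triples $(X,D,L)$ in which no observable event occurs in $L$ and $X$ consists of the words of $L$ without $\tau$. The result is hereditary. It is union-closed because, for such a plant, only $\emptyset$ and $L$ are normal. It contains $T^\sigma$, and its analogue for $\sigma$ contains $T^\tau$. So there is no weakest hereditary union-closed condition that contains normality.
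\end{exmp}

Coordination can also achieve more than these monolithic conditions do on the composed plant.

\begin{exmp}
Let $\Sigma_k=\emptyset$, and let $G_i$ generate and mark $\overline{\{a_i,\tau_i,u_ia_i,u_i\tau_i\}}$, where only $a_i$ is observable and only $u_i$ is uncontrollable. Let
\[
K=\{a_1,\tau_1,u_1a_1\}\parallel\{a_2,\tau_2,u_2a_2\}.
\]
Then $\supcCSRO$ contains $\{a_1,u_1a_1\}\parallel\{a_2,u_2a_2\}$.

Let $\N$ be any hereditary union-closed condition that contains normality. Assume that $(\overline{K'},\overline K,L(G_1\parallel G_2))\in\N$ for a nonempty $K'\subseteq K$. Since $u_i\in\overline{K'}$ and $u_i\tau_i\notin\overline K$, both $\tau_1$ and $\tau_2$ are disabled before the first observation. Every word of $K$ contains an event other than $u_1$ and $u_2$, so some $a_i$ is enabled initially, say $a_1\in\overline{K'}$. The restriction to $F=\overline{\{a_1,\tau_2a_1\}}$ is $(\{\varepsilon,a_1\},F,F)$. Its union with the controllable and normal triple $(\{\varepsilon,\tau_2\},F,F)$ is not observable. Hence, with the ambient language $\overline K$, every such $\N$ yields the empty language.
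\end{exmp}

\section{Computation}\label{sec:comp}
In this section, all given languages are regular. Let $K\subseteq D\subseteq L\subseteq\Sigma^*$, where $D$ and $L$ are prefix-closed. By Lemma~\ref{lemE}, there is a greatest $K'\subseteq K$ with $(\overline{K'},D,L)\in\E$. We denote it by $\supE(K,D,L)$.

\begin{thm}\label{thmD}
Let a complete deterministic automaton with $n$ states accept $K$, $D$, and $L$ with the sets of final states $Z_K$, $Z_D$, and $Z_L$, respectively. Then a generator with at most $n4^n$ states that marks $\supE(K,D,L)$ can be computed in time $2^{O(n+|\Sigma|)}$.
\end{thm}
\begin{proof}
We may assume that $L\neq\emptyset$. Let $z_0$ be the initial state, and write $zw$ for the state reached from $z$ by $w$. Let $\Gamma=\{\gamma\mid\Sigma_u\subseteq\gamma\subseteq\Sigma\}$. For a supervisor $S:\Sigma_o^*\to\Gamma$, let $X_S$ consist of the words $s\in L$ such that $\sigma\in S(Q(v))$ for all prefixes $v\sigma$ of $s$. The languages $X_S$ are exactly the nonempty prefix-closed controllable and observable sublanguages of $L$~\cite{LW88}.

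{\em Nodes.} Let $U=(\Sigma\setminus\Sigma_o)^*$. A {\em node\/} is $\nu=(A,B,\gamma)$, where $A,B\subseteq Z_L$ and $\gamma\in\Gamma$. Define
\begin{align*}
I(\nu)&=A(U\cap\gamma^*)\cap Z_L,\\
O(\nu)&=\bigl(BU\cup A(U\setminus\gamma^*)\bigr)\cap Z_L,\\
\Delta(\nu)&=\{\sigma\in\gamma\mid I(\nu)\sigma\cap Z_L\neq\emptyset\}.
\end{align*}
Let $O_\sigma(\nu)$ be defined as $O(\nu)$, using only the words of $U$ without $\sigma$. The node is {\em good\/} if $I(\nu)\subseteq Z_D$ and, for every controllable $\sigma\in\Delta(\nu)$, no $z\in O_\sigma(\nu)\cap Z_D$ satisfies $z\sigma\in Z_L$.

The nodes $(\{z_0\},\emptyset,\gamma)$ are {\em initial}. For $a\in\Sigma_o$, the {\em $a$-successors\/} of $\nu$ are the nodes $(A',B',\gamma')$ with an arbitrary $\gamma'$ and with the following $A'$ and $B'$. If $a\in\gamma$, then $A'=I(\nu)a\cap Z_L$ and $B'=O(\nu)a\cap Z_L$. If $a\notin\gamma$, then $A'=\emptyset$ and $B'=(I(\nu)\cup O(\nu))a\cap Z_L$.

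A supervisor $S$ determines nodes $\nu_t=(A_t,B_t,S(t))$, for $t\in\Sigma_o^*$, where $\nu_\varepsilon$ is initial and $\nu_{ta}$ is an $a$-successor of $\nu_t$. Consider the words with the observation $t$ that are empty or end with an observable event. By induction on $t$, those in $X_S$ reach exactly the states of $A_t$, and those in $L\setminus X_S$ reach exactly the states of $B_t$. It follows that, among all words with the observation $t$,
\begin{itemize}
\item those in $X_S$ reach exactly $I(\nu_t)$;
\item those in $L\setminus X_S$ reach exactly $O(\nu_t)$;
\item those in $L\setminus X_S$ after which $\sigma$ is fresh reach exactly $O_\sigma(\nu_t)$.
\end{itemize}
Also, $\sigma\in\Delta(\nu_t)$ if and only if $s\sigma\in X_S$ for some $s$ with $Q(s)=t$. Under its premises, the conclusion of (\ref{imp}) fails for $X_S$ exactly when $s'\notin X_S$. Therefore, $X_S\subseteq D$ and $(X_S,D,L)\in\E$ hold if and only if all $\nu_t$ are good.

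{\em Pruning.} For a set $V$ of nodes, let $H_V$ be the nondeterministic automaton with the states $(z,\nu)$, where $\nu=(A,B,\gamma)\in V$ and $z\in I(\nu)$. Such a state is initial if $z=z_0$ and $\nu$ is initial, and it is marked if $z\in Z_K$. Let $\sigma\in\gamma$ and $z\sigma\in Z_L$. If $\sigma$ is unobservable, it leads from $(z,\nu)$ to $(z\sigma,\nu)$. Otherwise, it leads to $(z\sigma,\nu')$ for every $\sigma$-successor $\nu'\in V$ of $\nu$.

Call $V$ {\em viable\/} if every $\nu\in V$ is good, has an $a$-successor in $V$ for every $a\in\Sigma_o$, and is such that all states $(z,\nu)$ of $H_V$ can reach a marked state. A node that fails this test in $V$ also fails it in every subset of $V$ that contains it. Repeated deletion of failing nodes from the set of all nodes thus gives the largest viable set $W$. The time needed is polynomial in $n4^n2^{|\Sigma|}$.

{\em Correctness.} Let $K^*=\supE(K,D,L)$. Call $S$ a $W$-supervisor if all its nodes are in $W$. Every word of such an $X_S$ labels a run of $H_W$. Conversely, a run of $H_W$ on $s$ selects nodes along the prefixes of $Q(s)$. Since successors are always available in $W$, this selection extends to a $W$-supervisor $S$ with $s\in X_S$. So $L(H_W)$ is the union of $X_S$ over all $W$-supervisors, and $(L(H_W),D,L)\in\E$ by Lemma~\ref{lemE}. By viability, $L(H_W)$ is the prefix closure of $L_m(H_W)=L(H_W)\cap K$. Hence $L_m(H_W)\subseteq K^*$, which settles the case $K^*=\emptyset$.

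Let $K^*\neq\emptyset$, and define
\[
S(t)=\Sigma_u\cup\{\sigma\mid s\sigma\in\overline{K^*}\text{ for some } s\in Q^{-1}(t)\}.
\]
Then $X_S=\overline{K^*}$ and $S(t)=\Sigma_u\cup\Delta(\nu_t)$. The nodes of $S$ are good and have successors among themselves. Every state $(z,\nu_t)$ is reached by a word of $X_S$, and this word extends to a word of $K^*$ along nodes of $S$. So these nodes form a viable set, and they lie in $W$. Thus $K^*=L_m(H_W)$.

{\em Determinism.} Let $\nu=(A_t,B_t,\gamma)\in W$. Some $W$-supervisor $S'$ agrees with $S$ on the proper prefixes of $t$ and has $S'(t)=\gamma$. Since $X_{S'}\subseteq L(H_W)=X_S$, we get $\Delta(\nu)\subseteq\Delta(\nu_t)$. Hence $S(t)=g(A_t,B_t)$, where
\[
g(A,B)=\Sigma_u\cup\bigcup\{\Delta(\nu)\mid \nu=(A,B,\gamma)\in W\}.
\]
Keep only the nodes of $W$ of the form $(A,B,g(A,B))$. The resulting subautomaton of $H_W$ is deterministic and has at most $n4^n$ states. It contains all nodes of $S$, so it still marks $K^*$.
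\end{proof}

We now use $\E$ in the distributed procedure of~\cite{KMS14}. For a prefix-closed $L$, put $\supE(K,L)=\supE(K\cap L,\overline{K\cap L},L)$, and define
\begin{equation}\label{eqDist}
\begin{aligned}
E_k&=\supE(P_k(K),L(G_k)),\\
E_{i+k}&=\supE(P_{i+k}(K),L(G_i)\parallel\overline{E_k}).
\end{aligned}
\end{equation}
These languages are regular and computable by Theorem~\ref{thmD}. The following counterpart of the main theorem of~\cite{KMS14} has the larger guaranteed sublanguage $\supcE$.

\begin{thm}\label{thmE}
Let $K\subseteq L_m(G_1\parallel G_2\parallel G_k)$ be conditionally decomposable, and let $M=E_{1+k}\parallel E_{2+k}$, with the languages defined in~(\ref{eqDist}). Then
\[
\supcCSRO\subseteq\supcE\subseteq M\subseteq K.
\]
If $E_{1+k}$ and $E_{2+k}$ are nonconflicting, that is, $\overline M=\overline{E_{1+k}}\parallel\overline{E_{2+k}}$, and $P_k(M)$ is controllable and observable with respect to $L(G_k)$, then $M$ is conditionally controllable and conditionally observable.
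\end{thm}
\begin{proof}
The first inclusion follows from Lemma~\ref{lemE} and the last from conditional decomposability. Let $K'=\supcE$, with the configuration $(\bX,\bD,\bL)$. Since $T_k\in\E$, we have $P_k(K')\subseteq E_k\subseteq P_k(K)$. Hence $F=L(G_i)\parallel\overline{E_k}$ satisfies $X_{i+k}\subseteq F\subseteq L_{i+k}\parallel D_k$, and heredity gives $(X_{i+k},D_{i+k}\cap F,F)\in\E$. The triple stays in $\E$ if its ambient language is reduced to $\overline{P_{i+k}(K)\cap F}$, which still contains $X_{i+k}$. Thus $P_{i+k}(K')\subseteq E_{i+k}$, for $i=1,2$, and $K'\subseteq M$.

For the second claim, let $F'=L(G_i)\parallel P_k(\overline M)\subseteq F$. By Lemma~\ref{lemProj} and nonconflictingness, $P_{i+k}(\overline M)=\overline{E_{i+k}}\cap F'$. The language $\overline{E_{i+k}}$ is controllable and observable with respect to $F$. By heredity, $P_{i+k}(\overline M)$ is controllable and observable with respect to $F'$. Together with the assumption on $P_k(M)$, this proves the claim.
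\end{proof}

\section{Auxiliary Results}
We collect here the elementary facts used above.

\begin{lem}\label{lemStd}
Feasibility, normality, relative normality, relative observability, and $\E$ are hereditary, and the first four are twin-stable. If a condition is hereditary, or twin-stable, then so are its conditional and strong versions. The class $\E_c$ is hereditary.
\end{lem}
\begin{proof}
Words that witness the failure of controllability, of normality, or of an instance of (\ref{imp}) in a restriction witness the same failure in the original triple. This gives heredity of the five conditions.

Let $h$ be as in Definition~\ref{defAx}. Since the twin is observable, $QhQ=Qh$, so $Q(s)=Q(s')$ implies $Q(h(s))=Q(h(s'))$. Moreover, $h$ fixes all uncontrollable events. For the first four conditions, $h$ therefore maps a witness of failure in the inverse image to a witness of failure in the original triple.

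The claims on strong versions hold componentwise. If a configuration is restricted to a profile $\bF$, then $T_{i+k}|X_k$ is replaced by its restriction to $F_{i+k}\parallel X_k$, because $P_k(F_{i+k})\subseteq F_k$. The same holds with $D_k$ in place of $X_k$. This gives heredity of conditional versions and of $\E_c$. Finally, $h$ commutes with $P_k$, so taking inverse images commutes with forming $T_{i+k}|X_k$.
\end{proof}

\begin{lem}\label{lemLift}
The conditional and the strong version of feasibility coincide. The same holds for relative normality.
\end{lem}
\begin{proof}
By heredity, the strong versions are contained in the conditional ones. Let $T_k$ and $T_{i+k}|X_k$ be feasible. Let $s'\in X_{i+k}$ and $s'\sigma\in L_{i+k}$. Assume that $\sigma$ is uncontrollable, or that $s\sigma\in X_{i+k}$ for some $s$ with $Q(s)=Q(s')$. If $\sigma\notin\Sigma_k$, then $P_k(s'\sigma)=P_k(s')\in X_k$. If $\sigma\in\Sigma_k$, the projected words satisfy the same assumptions in $T_k$, and again $P_k(s'\sigma)\in X_k$. Hence $s'\sigma$ is in the plant of $T_{i+k}|X_k$, and $s'\sigma\in X_{i+k}$.

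Assume now that both triples satisfy relative normality. Let $s\in X_{i+k}$ and $s'\in D_{i+k}$ with $Q(s)=Q(s')$. Normality of $X_k$ with respect to $D_k$ gives $P_k(s')\in X_k$. So $s'\in D_{i+k}\parallel X_k$, and hence $s'\in X_{i+k}$.
\end{proof}

\begin{lem}\label{lemProj}
Let $Y=Y_1\parallel Y_2$, where $Y_i\subseteq\Sigma_{i+k}^*$. Then $P_{i+k}(Y)=Y_i\parallel P_k(Y)$, for $i=1,2$.
\end{lem}
\begin{proof}
The inclusion from left to right is clear. Let $s\in Y_1$ and $w\in Y$ with $P_k(s)=P_k(w)$. The words $s$ and $P_{2+k}(w)\in Y_2$ have the same projection to the shared event set $\Sigma_k$. They are therefore projections of a common word, which belongs to $Y$. The case $i=2$ is symmetric.
\end{proof}

\section{Conclusion}
The loss of union closure observed in~\cite{KMS14} affects every hereditary condition that contains normality and goes beyond relative normality. The repair proposed there is optimal among the hereditary, twin-stable, and union-closed coordination conditions that contain conditional normality. Without twin-stability, it can be weakened to conditional essential relative observability and, as long as heredity and union closure are kept, no further.

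Two limitations remain. Theorems~\ref{thmB} and~\ref{thmC} assume their hypotheses for all configurations, including those that do not consist of projections of single languages, and they do not cover conditions that inspect the marking. Also, Theorem~\ref{thmE} provides a regular language that contains $\supcE$, but does not compute $\supcE$ itself.

\end{document}
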